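# Controlled Sensing with Corrupted Incremental Commands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study non-adaptive controlled sensing in which each command moves an actuator by an element of a finite group, so that corruptions of the commands accumulate. The decision maker must identify the hypothesis when there is no attack. Under attack, it must identify the hypothesis or raise an alarm, with vanishing error probability. For finitely many hypotheses with strictly positive kernels on a finite alphabet, we determine the optimal exponent of the error probability without attack. It is given by the formula of Chang, Wang and Bloch for commands that do not accumulate, with the adversary confined to an algebraically defined family of distributions. This family is described by normal subgroups for fixed memoryless attacks, by their cosets for worst-case memoryless attacks, and by centers of quotient groups for arbitrary attacks that are independent of secretly randomized commands. If the adversary also sees all past observations, but not the commands, we obtain bounds that decide exactly when the exponent is positive. For two symmetric channels with noise levels $0<\epsilon_0<\epsilon_1<1$, it is positive against this adversary if and only if the group is non-abelian.**

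## I. Introduction

In controlled sensing, a decision maker identifies a hypothesis from observations whose distribution it influences through its actions [1]. With a fixed number of samples and actions chosen in advance, the optimal error exponent is a Chernoff information optimized over the frequencies of the actions [2].

Several works add an active adversary to hypothesis testing. Stein exponents are studied in [3] when the adversary selects the distribution of each sample, and in [4] when it selects the channel. With shared randomness, the exponent in [4] is governed by the convex hulls of the available channels. The detection of an actuator that follows a wrong stationary policy is studied in [5]. Other works follow the convention of authentication [6] and let the test abstain when an adversary is present, with corruptions acting on the samples [7] or on the commands [8].

The work of Chang, Wang and Bloch [8] is the closest to ours. There, the actions form a group, and the adversary shifts each command by an independent draw from an unknown distribution. The optimal exponent is found in [8], and it vanishes as soon as one hypothesis is a mixture of shifts of another. This already happens for two binary symmetric channels. Neither randomization nor feedback can help in that case, because the attack reproduces a legitimate kernel exactly.

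A command in [8] is *absolute*: it names the next action. The group structure suggests a second way to drive the same sensor, in which a command is *incremental* and names a move from the current action, as for a stepper motor. Without an adversary, the two are equivalent. We ask what happens to the exponent when the commands, and hence their corruptions, accumulate.

We find that accumulation helps the decision maker, by an amount that depends on the structure of the group. For strictly positive kernels and non-adaptive policies, Theorem 2 gives the exact exponent against memoryless attacks, and against arbitrary attacks that see neither commands nor observations. The simplex of all shift distributions in [8] is replaced by a subfamily, which is finite for memoryless attacks. For arbitrary attacks, it is a proper subfamily exactly when the group is non-abelian. Theorem 3 bounds the exponent when the adversary sees past observations, a capability raised as future work in [8]. In an example with six actions, the exponent against this adversary is zero for the cyclic group law, whereas it equals the exponent without any adversary for the non-abelian law.

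Several ideas that we use have earlier sources. The emergence of subgroups from repeated convolution is classical [9], [10], and Markov chains modified by an adversary are studied in [11]. The conjugation of errors by random group elements underlies randomized benchmarking [12]. Secret control inputs are used to expose attacks in [13]. A commutation condition for sensor attacks to transfer between operating conditions on a Lie group appears in [14]. To our knowledge, the exponents below have not been studied before.

Section II fixes the notation, and Section III states the model and the results. Sections IV and V contain the achievability and converse proofs. Section VI gives examples.

## II. Notation

Logarithms are natural. The set of distributions on a finite set $\mathcal X$ is $\mathcal P_{\mathcal X}$, the uniform distribution is $U_{\mathcal X}$, and the point mass at $x$ is $\delta_x$. The type of a sequence $x^n$ is $\hat p_{x^n}$.

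Throughout, $G$ is a finite group with identity $\mathrm{id}$ and $|G|\geqslant2$. For $\mu,\nu\in\mathcal P_G$, we write $\mu*\nu$ for the law of the product of independent elements with laws $\mu$ and $\nu$, and $\|\nu\|$ for the Euclidean norm. For a normal subgroup $K\trianglelefteq G$, let
$$Z_K\triangleq\{z\in G: g^{-1}zg\in zK\text{ for all }g\in G\}.$$
This is the normal subgroup for which $Z_K/K$ is the center of $G/K$. A distribution is *$K$-flat* if it is constant on every coset of $K$. The smallest normal subgroup containing the support of $\nu$ is $N(\nu)$.

For kernels $P,V$ from $G$ to a finite set $\mathcal Y$ and for $\nu,Q\in\mathcal P_G$, let
$$(P\circ\nu)(y|b)\triangleq\sum_s\nu(s)P(y|bs),\qquad D(V\|P|Q)\triangleq\sum_bQ(b)D(V(\cdot|b)\|P(\cdot|b)).$$
The Chernoff information of strictly positive kernels $P,P'$ is
$$\begin{aligned}C(P\|P'|Q)&\triangleq\max_{\ell\in[0,1]}-\sum_bQ(b)\log\sum_yP(y|b)^\ell P'(y|b)^{1-\ell}\\&=\min_V\max\big(D(V\|P|Q),D(V\|P'|Q)\big).\end{aligned}\tag{1}$$
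The second form follows from the minimax theorem, since the quantity maximized in the first form equals $\min_V[\ell D(V\|P|Q)+(1-\ell)D(V\|P'|Q)]$.

## III. Problem Formulation and Main Results

Let $\Theta$ be a finite set of at least two hypotheses. Under $\theta$, the action $X_t\in G$ produces an observation $Y_t\sim P^\theta(\cdot|X_t)$, conditionally independently of the past. We assume that the kernels $P^\theta$ are pairwise distinct and strictly positive, and we set $M\triangleq\max_{\theta,x,y}\log(1/P^\theta(y|x))$.

The decision maker issues commands $A_t\in G$, and the adversary chooses corruptions $W_t\in G$. The model of [8], written multiplicatively, is $X_t=A_tW_t$. In our model, the same corrupted command is applied to the current action:
$$X_t=A_tW_tX_{t-1},\qquad X_0=\mathrm{id}.$$
Without attack, $W_t=\mathrm{id}$ and $X_t$ equals the *target* $B_t\triangleq A_t\cdots A_1$. Choosing the commands is equivalent to choosing the targets. In general $X_t=B_tS_t$, where the *offset* $S_t$ satisfies
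$$S_t=(B_{t-1}^{-1}W_tB_{t-1})\,S_{t-1},\qquad B_0=S_0=\mathrm{id}.\tag{2}$$

A deterministic policy specifies, for each horizon $n$, a target sequence $b^n$ and a decision function $\phi:\mathcal Y^n\to\Theta\cup\{-1\}$, where $-1$ is the alarm. A randomized policy draws the pair $(b^n,\phi)$ secretly before sensing starts. The adversary knows $\theta$ and the distribution of this draw, and its own randomness is independent of the draw. We call an attack

- *memoryless* if the $W_t$ are i.i.d. with some law $P_W$;
- *blind* if $W^n$ is drawn in advance from an arbitrary distribution;
- *watching* if each $W_t$ is a function of $Y^{t-1}$ and of the adversary's randomness.

As in [8], the two error probabilities are
$$\begin{aligned}P^n_{E,0}&\triangleq\max_\theta\mathbb P(\phi(Y^n)\neq\theta\mid\theta,\text{ no attack}),\\ P^n_{E,-1}&\triangleq\max_\theta\mathbb P(\phi(Y^n)\notin\{\theta,-1\}\mid\theta,\text{ attack}).\end{aligned}$$

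**Definition 1** (Achievability)**.** *A policy achieves the exponent $\gamma$ under criterion $i$ if $\liminf_n-\frac1n\log P^n_{E,0}\geqslant\gamma$ and $P^n_{E,-1}\to0$ in the $i$th of the following senses:*

1. *for every memoryless attack with $P_W$ independent of $n$;*
2. *uniformly over memoryless attacks;*
3. *uniformly over blind attacks;*
4. *uniformly over watching attacks.*

*The supremum of the exponents achieved by randomized policies is $\gamma_i^*$.*

Criterion 1 is the one used in [8]. For a compact set $\mathcal F\subseteq\mathcal P_G$, define
$$C(Q)\triangleq\min_{\theta\neq\theta'}C(P^\theta\|P^{\theta'}|Q),\qquad E(Q,\mathcal F)\triangleq\min_{\theta\neq\theta'}\min_{\nu\in\mathcal F}D(P^\theta\circ\nu\|P^{\theta'}|Q),$$
$$\Gamma(Q,\mathcal F)\triangleq\min\big(C(Q),E(Q,\mathcal F)\big),\qquad\Gamma(\mathcal F)\triangleq\max_Q\Gamma(Q,\mathcal F).$$
These functions are continuous in $Q$, since all the divergences lie in $[0,M]$. The exponent without adversary is $\max_QC(Q)$ [2]. The exponent for absolute commands, deterministic policies and criterion 1 is $\gamma^*\triangleq\Gamma(\mathcal P_G)$ [8, Theorem 2].

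Our results involve three nested compact families:
$$\begin{aligned}\mathcal F_1&\triangleq\{U_N:N\trianglelefteq G\},\\ \mathcal F_2&\triangleq\{U_{Ns}:N\trianglelefteq G,\ s\in G\},\\ \mathcal F_3&\triangleq\bigcup_{K\trianglelefteq G}\{\nu:\nu\text{ is $K$-flat and supported in one coset of }Z_K\}.\end{aligned}$$
For convenience, we also set $\mathcal F_4\triangleq\mathcal F_3$.

**Theorem 2.** *For strictly positive kernels and $i\in\{1,2,3\}$,*
$$\gamma_i^*=\Gamma(\mathcal F_i).$$
*For $i\in\{1,2\}$, deterministic policies suffice.*

**Theorem 3.** *For strictly positive kernels,*
$$\Gamma(U_G,\mathcal F_3)\leqslant\gamma_4^*\leqslant\Gamma(\mathcal F_3).$$
*In particular, $\gamma_4^*=\gamma_3^*$ whenever $Q=U_G$ maximizes $\Gamma(Q,\mathcal F_3)$.*

Theorem 2 gives $\gamma^*\leqslant\gamma_3^*\leqslant\gamma_2^*\leqslant\gamma_1^*$, and Section VI shows that each inequality can be strict. If $G$ is abelian, then $\mathcal F_3=\mathcal P_G$ and $\gamma_3^*=\gamma^*$. If $G$ is non-abelian and simple, then $\mathcal F_3$ contains only the point masses and $U_G$. The following corollaries are proved in Appendix B.

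**Corollary 4.** *For $i\in\{1,2,3,4\}$, we have $\gamma_i^*=0$ if and only if $P^{\theta'}=P^\theta\circ\nu$ for some $\theta\neq\theta'$ and some $\nu\in\mathcal F_i$.*

**Corollary 5.** *Let $\Theta=\{0,1\}$, $\mathcal Y=G$, and*
$$P^\theta(y|x)=(1-\epsilon_\theta)\mathbb 1(y=x)+\epsilon_\theta/|G|,\qquad0<\epsilon_0<\epsilon_1<1.$$
*Then $\gamma^*=0$ and $\gamma_2^*>0$. Moreover, $\gamma_3^*=\gamma_4^*$, and this value is positive if and only if $G$ is non-abelian.*

The results also apply when commands permute a set $\Omega$ of sensor settings. Recall that a transitive permutation group is *primitive* if its point stabilizers are maximal subgroups.

**Corollary 6.** *Let $G$ be a non-abelian primitive group of permutations of $\Omega$, and let $P^\theta(\cdot|g)=p^\theta(\cdot|g\omega_0)$ for a fixed $\omega_0\in\Omega$. For $i\in\{1,2,3,4\}$, we have $\gamma_i^*=0$ if and only if there are $\theta\neq\theta'$ with*
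$$p^{\theta'}(\cdot|\omega)=\frac1{|\Omega|}\sum_{\omega'\in\Omega}p^\theta(\cdot|\omega')\quad\text{for all }\omega\in\Omega.\tag{3}$$

No transitive group of commands can avoid the obstruction (3), since uniform corruptions make the setting uniform. Corollary 6 applies to the symmetric group on three or more settings. It also applies to the dihedral group on an odd prime number of settings, which adds only a reflection bit to a rotation command.

**Remark 1.** *Secrecy of the commands matters under criteria 3 and 4. By (2), an adversary that knows $B^{t-1}$ can give $S_t$ any value. The argument of Section V then bounds the exponent by $\gamma^*$.*

**Remark 2.** *Strict positivity cannot simply be dropped. Let $G=\mathbb Z_2$ and $Y_t=X_t+\theta$, so that $\Gamma(\mathcal F_2)=0$. Output $\theta$ if $Y_t=B_t+\theta$ for all $t$, and $-1$ if there is no such $\theta$. Then $P^n_{E,0}=0$, and every memoryless attack gives $P^n_{E,-1}=P_W(1)P_W(0)^{n-1}\leqslant1/n$.*

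The intuition for the theorems comes from (2). To imitate a mixture of shifts, the adversary must keep creating offsets and undoing them. Each corruption is conjugated by an unknown target, so its effect is unpredictable unless the corruption is central. The uncertainty about the offset never decreases and is bounded. Hence, most of the time, the offset is already nearly uniform along a normal subgroup $K$ that absorbs the new uncertainty, and the corruptions in use are central modulo $K$. This leads to $\mathcal F_3$. A memoryless adversary can only repeat one central move, which sweeps out a coset and leads to $\mathcal F_2$. If $P_W$ is fixed, the offset eventually explores all of $N(P_W)$, which leads to $\mathcal F_1$.

## IV. Achievability Proof of Theorems 2 and 3

Fix $i\in\{1,2,3,4\}$ and a distribution $Q$ with full support, taking $Q=U_G$ if $i=4$. Always raising the alarm achieves the exponent zero, so we may fix $0<\Lambda<\Gamma(Q,\mathcal F_i)$. Let $m$ be a multiple of $|G|$, and split $[1;n]$ into *blocks* of length $m$, the last one possibly shorter.

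We apply Hoeffding's statistic [15] block by block. For an interval $I$, let
$$T^\theta(I)\triangleq\max_V\sum_{t\in I}\log\frac{V(Y_t|B_t)}{P^\theta(Y_t|B_t)}=|I|\,D(\hat V_I\|P^\theta|\hat Q_I),\tag{4}$$
where $\hat Q_I$ and $\hat V_I$ are the type of the targets and the conditional type of the observations in $I$. Note that $0\leqslant T^\theta(I)\leqslant|I|M$. Let $T^\theta$ be the sum of $T^\theta(I)$ over all blocks, and set
$$\phi(Y^n)=\begin{cases}\theta&\text{if $\theta$ is the only hypothesis with }T^\theta<n\Lambda,\\-1&\text{otherwise.}\end{cases}$$
The targets are drawn from $Q^n$ conditioned on $\mathcal B_n\triangleq\{b^n:C(\hat p_{b^n})\geqslant\Lambda\}$. Since $C(Q)>\Lambda$, we have $Q^n(\mathcal B_n)\to1$.

### A. Error probability without attack

Fix $b^n\in\mathcal B_n$. Maximizing separately in each block gives $T^\theta\geqslant T^\theta([1;n])$. By (1), at most one hypothesis therefore has $T^\theta<n\Lambda$. An error under $\theta$ thus requires $T^\theta\geqslant n\Lambda$.

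Under $\theta$, the blocks are independent, and
$$\mathbb E\,e^{T^\theta(I)}=\sum_{y_I}\max_V\prod_{t\in I}V(y_t|b_t)\leqslant(m+1)^{|G||\mathcal Y|},$$
because each conditional type class contributes at most one. Markov's inequality gives, for every $b^n\in\mathcal B_n$,
$$P^n_{E,0}\leqslant e^{-n\Lambda}(m+1)^{|G||\mathcal Y|\lceil n/m\rceil}.\tag{5}$$

### B. One block under attack

Under attack, an error under $\theta$ requires $T^{\theta'}<n\Lambda$ for some $\theta'\neq\theta$. Fix such a pair. For large $n$, conditioning on $\mathcal B_n$ at most doubles any probability. We may therefore take the targets i.i.d. with law $Q$ in this subsection and the next.

We need the following property of convolutions, proved in Appendix A.

**Lemma 7.** *Let $\kappa_2,\dots,\kappa_m\in\mathcal P_G$ have supports $\mathcal D_2,\dots,\mathcal D_m$ that are closed under conjugation. Let $K$ be generated by the elements $g^{-1}h$ with $g,h\in\mathcal D_t$ and $2\leqslant t\leqslant m$.*

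*(a) The subgroup $K$ is normal. Each $\mathcal D_t$ lies in one coset of $K$ and in $Z_K$.*

*(b) Suppose that $\nu_t=\kappa_t*\nu_{t-1}$ for all $t$, or that $\nu_t=\nu_{t-1}*\kappa_t$ for all $t$. Then $\|\nu_t\|$ is nonincreasing. If $\|\nu_m\|=\|\nu_1\|$, then $\nu_1$ is $K$-flat.*

Consider the following one-block experiment. The first offset $S_1$ has law $\nu$, and a rule $\sigma$ produces $W_2,\dots,W_m$. The first offset, the targets $B_1,\dots,B_m$, and any randomness in $\sigma$ are independent. The later offsets follow (2), and $Y_t\sim P^\theta(\cdot|B_tS_t)$.

Let $\Pi_k$ be the set of distributions on $G$ whose nonzero entries are all at least $1/k$. The *admissible* pairs $(\nu,\sigma)$ depend on the criterion:

- For $i=1$ and a fixed $k$, the corruptions are i.i.d. with law $P_W\in\Pi_k$, and $\nu$ is supported in $N(P_W)$.
- For $i=2$, the corruptions are i.i.d., and $\nu$ is arbitrary.
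- For $i=3$, the corruptions form a fixed sequence, and $\nu$ is arbitrary.
- For $i=4$, each $W_t$ is a fixed function of $Y^{t-1}$, and $\nu$ is arbitrary.

Let $\nu_t$ be the law of $S_t$ if $i\leqslant3$, and its conditional law given $Y^{t-1}$ if $i=4$. Define
$$h(\nu,\sigma)\triangleq\frac1m\mathbb E\,T^{\theta'}([1;m]),\qquad\Delta(\nu,\sigma)\triangleq\|\nu\|^2-\mathbb E\|\nu_m\|^2.$$
The next lemma shows that the adversary can push the statistic below $E(Q,\mathcal F_i)$ only by becoming less certain about the offset.

**Lemma 8.** *For every $0<\Lambda'<E(Q,\mathcal F_i)$, there is $c<\infty$ such that all admissible pairs satisfy*
$$h(\nu,\sigma)\geqslant\Lambda'-c\,\Delta(\nu,\sigma).$$

*Proof.* We first show that $\Delta\geqslant0$, and that $\Delta=0$ implies the following property.

(P) There is $K\trianglelefteq G$ such that, conditioned on any event $\{S_1\in Ks\}$ of positive probability, the average $\bar\nu$ of the laws of $S_1,\dots,S_m$ belongs to $\mathcal F_i$.

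*Case $i\leqslant3$.* The steps $B_{t-1}^{-1}W_tB_{t-1}$ are independent of each other and of $S_1$. Their laws $\kappa_t$ have supports closed under conjugation, because $Q$ has full support. We have $\nu_t=\kappa_t*\nu_{t-1}$, so Lemma 7 gives $\Delta\geqslant0$.

Suppose that $\Delta=0$. Take $K$ from Lemma 7, and pick $z_t\in\mathcal D_t\subseteq Z_K$. Given $S_1\in Ks$, the first offset is uniform on $Ks$. Moreover, $S_t=J_tS_1$, where the product of steps $J_t$ is independent of $S_1$ and lies in $Kz_t\cdots z_2$. Hence $S_t$ is conditionally uniform on $Kz_t\cdots z_2s\subseteq Z_Ks$, and $\bar\nu\in\mathcal F_3$.

If the corruptions are i.i.d., all the $\mathcal D_t$ equal one set $\mathcal D$, and we can take all the $z_t$ equal to one element $z$. The set $\mathcal D$ generates $N=N(P_W)$. Since $K\subseteq N$ and $\mathcal D\subseteq zK$, the group $N/K$ is cyclic with generator $zK$. Its order divides $m$, so
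$$\bar\nu=\frac1m\sum_{t=1}^mU_{Kz^{t-1}s}=U_{Ns}\in\mathcal F_2.$$
If $\nu$ is also supported in $N$, then $s\in N$ and $\bar\nu=U_N\in\mathcal F_1$.

*Case $i=4$.* The target $B_t$ is uniform and independent of $(S_1,B^{t-1},Y^{t-1})$, which determines $S_t$. The same is therefore true of $X_t=B_tS_t$. It follows that the pairs $(X_t,Y_t)$ are i.i.d. and independent of $S_1$, with a law that does not depend on $(\nu,\sigma)$. We rewrite (2) as
$$S_t=S_{t-1}\,(X_{t-1}^{-1}W_tX_{t-1}).\tag{6}$$
Given $Y^m=y^m$, the corruptions are fixed, and $S_1,X_1,\dots,X_m$ are independent. The conditional law of $X_t$ is proportional to $P^\theta(y_t|\cdot)$, so it has full support. Thus $\nu_t=\nu_{t-1}*\kappa_t$, where $\kappa_t$ depends only on $y^{t-1}$ and has the conjugacy class of $W_t$ as its support. Lemma 7 again gives $\Delta\geqslant0$.

Suppose that $\Delta=0$. Every $y^m$ has positive probability, so $\|\nu_m\|=\|\nu\|$ for every $y^m$. Hence $\nu$ is flat for each of the subgroups $K(y^m)$ given by Lemma 7, and therefore for their product $K$. Every possible step in (6) lies in some $Z_{K(y^m)}\subseteq Z_K$. Consequently, $S_t=S_1J_t$ with $J_t\in Z_K$. As a function of $(X^{t-1},Y^{t-1})$, the element $J_t$ is independent of $S_1$. Given $S_1\in Ks$, the law of $S_t$ is thus a mixture of the $U_{Ksz}$ with $z\in Z_K$. This proves (P).

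In all cases, given $S_1\in Ks$, the target $B_t$ has law $Q$ and is independent of $S_t$. The average over $t$ of the conditional laws of $(B_t,Y_t)$ is therefore $Q(b)(P^\theta\circ\bar\nu)(y|b)$. Choosing $V=P^\theta\circ\bar\nu$ in (4) yields
$$\mathbb E\big[T^{\theta'}([1;m])\,\big|\,S_1\in Ks\big]\geqslant m\,D(P^\theta\circ\bar\nu\|P^{\theta'}|Q).$$
By (P), we conclude that $\Delta=0$ implies $h\geqslant E(Q,\mathcal F_i)$.

Finally, the admissible pairs form a compact set. For $i\leqslant2$, it is a finite union of polytopes in the variables $(\nu,P_W)$, and for $i\geqslant3$ there are finitely many rules $\sigma$. The functions $h$ and $\Delta$ are polynomials in the continuous variables. On the compact set $\{h\leqslant\Lambda'\}$, the function $\Delta$ is positive, so it is at least some $\delta>0$. Since $h\geqslant0$, the constant $c=\Lambda'/\delta$ works. ∎

### C. Error probability under attack

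**Lemma 9.** *There is $\alpha>0$ such that, for i.i.d. targets and all large $n$,*
$$\mathbb P(T^{\theta'}<n\Lambda\mid\theta,\text{ attack})\leqslant e^{-\alpha n}.$$
*For $i\geqslant2$, this holds uniformly over the attacks in criterion $i$. For $i=1$, it holds uniformly over $P_W\in\Pi_k$, with constants depending on $k$.*

*Proof.* If $i\geqslant3$, we condition on the adversary's randomness and assume that its rule is deterministic. Choose $\Lambda<\Lambda''<\Lambda'<E(Q,\mathcal F_i)$, take $c$ from Lemma 8, and choose an integer $L$ with $c/L\leqslant\Lambda'-\Lambda''$. Group the blocks into *frames* of $L$ consecutive blocks.

Fix a complete frame, and condition on all targets, corruptions and observations before it. The frame is then an experiment of the kind above, of length $mL$. Let $\nu_t$ denote its offset laws, conditioned also on its observations before time $t$ if $i=4$. As shown above, $\|\nu_t\|^2$ is nonincreasing throughout the frame, and it lies in $[0,1]$.

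A block starting at time $u$ is a one-block experiment with initial law $\nu_u$. For $i=4$, this holds conditionally on the earlier observations of the frame. The pair is admissible; for $i=1$, this uses $S_t\in N(P_W)$, which follows from (2). The expected values of $\Delta$ over the $L$ blocks sum to at most one. By Lemma 8, the conditional expectation of the frame's contribution to $T^{\theta'}$ is at least
$$m(L\Lambda'-c)\geqslant mL\Lambda''.$$

There are $F=\lfloor n/(mL)\rfloor$ complete frames, each contributing a number in $[0,mLM]$. The remaining blocks contribute a nonnegative amount. For large $n$, the Azuma–Hoeffding inequality bounds the probability in the lemma by
$$\exp\left(-\frac{2(FmL\Lambda''-n\Lambda)^2}{F(mLM)^2}\right),$$
which decays exponentially in $n$. ∎

Every $P_W$ lies in some $\Pi_k$. A union bound over $\theta'$ therefore shows that our randomized policy meets criterion $i$. By (5), it achieves
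$$\Lambda-|G||\mathcal Y|\frac{\log(m+1)}m.$$
We let $m\to\infty$ and $\Lambda\to\Gamma(Q,\mathcal F_i)$. For $i=4$, this is the lower bound of Theorem 3. For $i\leqslant3$, continuity in $Q$ gives $\gamma_i^*\geqslant\Gamma(\mathcal F_i)$.

### D. Deterministic policies

Let $f(b^n,P_W)$ be the value of $P^n_{E,-1}$ for the targets $b^n$, our decision function, and the memoryless attack $P_W$. Among i.i.d. laws, a sequence $w^n$ is most likely under its own type. Hence, for every set $\mathcal T$ of types,
$$f(b^n,P_W)\leqslant P_W^n(\hat p_{W^n}\notin\mathcal T)+\sum_{\tau\in\mathcal T}f(b^n,\tau).\tag{7}$$

For $i=2$, let $\mathcal T$ contain all types. There are polynomially many, so by Lemma 9 the average of the sum in (7) over our random targets tends to zero. Choose $b^n\in\mathcal B_n$ for which the sum is at most its average. Then $\sup_{P_W}f(b^n,P_W)\to0$.

For $i=1$, let $\mathcal T$ contain the types in $\Pi_k$. The average of the sum tends to zero for each fixed $k$, and hence also along some sequence $k_n\to\infty$. Choose $b^n$ as before. For fixed $P_W$, the type of $W^n$ has support within that of $P_W$ and converges to $P_W$. It therefore lies in $\Pi_{k_n}$ with probability tending to one, and (7) tends to zero.

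In both cases, (5) still holds.

## V. Converse Proof of Theorems 2 and 3

Blind attacks are watching attacks, so $\gamma_4^*\leqslant\gamma_3^*$. It remains to treat $i\leqslant3$. Write $\Gamma=\Gamma(\mathcal F_i)$, and suppose that a randomized policy achieves $\Gamma+5\eta$ for some $\eta>0$.

Call a realization $(b^n,\phi)$ *good* if its error probability without attack is at most $e^{-n(\Gamma+4\eta)}$ under every hypothesis. By Markov's inequality, the realization is good with probability at least $1/2$ for large $n$.

Fix a good realization and a hypothesis $\theta'$. Suppose that the $Y_t$ are independent, with laws $\mu_t$ satisfying
$$\sum_{t=1}^nD(\mu_t\|P^{\theta'}(\cdot|b_t))\leqslant n(\Gamma+2\eta).\tag{8}$$
Each term $\log(\mu_t(Y_t)/P^{\theta'}(Y_t|b_t))$ has second moment at most $\beta\triangleq2|\mathcal Y|+2M^2$. By Chebyshev's inequality, their sum exceeds $n(\Gamma+3\eta)$ with probability at most $\beta/(n\eta^2)$. Changing measure on the complementary event gives, for large $n$,
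$$\mathbb P(\phi(Y^n)\neq\theta')\leqslant\frac\beta{n\eta^2}+e^{-n\eta}<\frac12.\tag{9}$$

It follows that $C(\hat p_{b^n})>\Gamma$. Otherwise, (1) would give a kernel $V$ for which $\mu_t=V(\cdot|b_t)$ satisfies (8) for two hypotheses, and each would be output with probability greater than $1/2$. By the definition of $\Gamma$, every good realization thus has $E(\hat p_{b^n},\mathcal F_i)\leqslant\Gamma$.

By uniform continuity, there is a finite set $\mathcal F'\subseteq\mathcal F_i$ with $E(Q,\mathcal F')\leqslant E(Q,\mathcal F_i)+\eta$ for all $Q$. Let $\rho\triangleq1/(2|\Theta|^2|\mathcal F'|)$. By the pigeonhole principle, there are $\theta\neq\theta'$ and $\nu\in\mathcal F'$ with the following property. For infinitely many $n$, with probability at least $\rho$, the realization is good and
$$D(P^\theta\circ\nu\|P^{\theta'}|\hat p_{b^n})\leqslant\Gamma+\eta.\tag{10}$$
We consider these $n$ and take $\theta$ as the true hypothesis. If an attack makes the offsets i.i.d. with law $\nu$ for every $b^n$, then (8)–(10) give $P^n_{E,-1}\geqslant\rho/2$.

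*Criterion 1.* Here $\nu=U_N$, and we take $P_W=U_N$. Since $N$ is normal, the steps in (2) are i.i.d. and uniform on $N$ for every $b^n$. So are the offsets.

*Criterion 2.* Here $\nu=U_{Ns}$, and we take
$$P_W=\Big(1-\frac1n\Big)U_N+\frac1nU_G.$$
Call a time a *jump* if the second component of this mixture is used. Let $\mathcal E_u$ be the event that $u$ is the only jump and that $S_u\in Ns$. At a jump, the offset is uniform on $G$ and independent of the earlier offsets. Hence, for every $b^n$,
$$\mathbb P(\mathcal E_u)\geqslant\frac1{n|G|}\Big(1-\frac1n\Big)^{n-1}\geqslant\frac1{3n|G|}.$$
Given $\mathcal E_u$, the offsets are independent, with law $U_N$ before time $u$ and law $\nu$ from then on. Under (10), the sum in (8) is then at most $n(\Gamma+\eta)+uM$. Thus (8) holds for all $u\leqslant\zeta n$, where $\zeta\triangleq\min(1,\eta/M)$. The events $\mathcal E_u$ are disjoint, so
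$$P^n_{E,-1}\geqslant\frac\rho2\cdot\frac{\lfloor\zeta n\rfloor}{3n|G|}.$$

*Criterion 3.* Here $\nu$ is $K$-flat and supported in one coset of $Z_K$. Draw $R_1,\dots,R_n$ from $\nu$ and $H_1,\dots,H_n$ from $U_K$, all independently, and set
$$W_1=H_1R_1,\qquad W_t=H_tR_tR_{t-1}^{-1}\quad(t\geqslant2).$$
For $t\geqslant2$, we have $R_tR_{t-1}^{-1}\in Z_K$, so conjugation maps the coset $KR_tR_{t-1}^{-1}$ onto itself. Given $R^n$, the steps in (2) are therefore independent and uniform on these cosets, while $S_1=W_1$ is uniform on $KR_1$. By induction, the offsets are conditionally independent, with $S_t$ uniform on $KR_t$. Since $\nu$ is $K$-flat, they are i.i.d. with law $\nu$ for every $b^n$.

In each case, $P^n_{E,-1}$ stays bounded away from zero along a subsequence. This contradicts criterion $i$ and completes the proofs. ∎

## VI. Numerical Examples

Table I lists four problems in which absolute commands give the exponent zero. We write $d(\cdot\|\cdot)$ for the binary relative entropy. By (1), the choice $\nu=\delta_{\mathrm{id}}$ never gives a divergence below $C(Q)$, so it can be ignored.

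The first problem is that of [8, Table III]. Here $G=\mathbb Z_2$, the observations are binary, and the pairs $(P^\theta(0|0),P^\theta(0|1))$ are $(0.9,0.3)$, $(0.8,0.2)$ and $(0.7,0.3)$. The last two kernels have Chernoff information $0.0067$ for every $Q$, and the other pairs have larger values at $Q=\delta_0$. At this $Q$, the offset laws $\delta_1$ and $U_G$ give divergences of at least $d(0.6\|0.7)\approx0.0226$. Against memoryless attacks, incremental commands thus recover the exponent without adversary.

The second problem consists of two binary symmetric channels with crossover probabilities $0.1$ and $0.9$. A constant offset exchanges them, so $\gamma_2^*=0$. The uniform offset gives $d(0.5\|0.1)=\log(5/3)$, which is also the Chernoff information.

The last two problems are those of Corollary 5 with $|G|=6$, $\epsilon_0=0.12$ and $\epsilon_1=0.3$. The Chernoff information is $0.0206$. If $\nu(\mathrm{id})\leqslant1/2$, the observation equals the target with probability at most $0.46$, and the divergence is at least $d(0.46\|0.75)\approx0.19$. This covers every $\nu\neq\delta_{\mathrm{id}}$ in $\mathcal F_2$. It also covers every such $\nu$ in $\mathcal F_3$ when the center is trivial, as it is for the symmetric group $\mathrm{Sym}(3)$. These two problems have the same kernels and differ only in the group law.

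**TABLE I.** Optimal exponents in nats.

| Problem | $\gamma^*$ | $\gamma_3^*=\gamma_4^*$ | $\gamma_2^*$ | $\gamma_1^*$ | No adversary |
|---|---|---|---|---|---|
| Three hypotheses on $\mathbb Z_2$ | 0 | 0 | 0.0067 | 0.0067 | 0.0067 |
| Crossovers 0.1 and 0.9 on $\mathbb Z_2$ | 0 | 0 | 0 | 0.5108 | 0.5108 |
| Symmetric channels on $\mathbb Z_6$ | 0 | 0 | 0.0206 | 0.0206 | 0.0206 |
| Symmetric channels on $\mathrm{Sym}(3)$ | 0 | 0.0206 | 0.0206 | 0.0206 | 0.0206 |

## VII. Conclusion

For strictly positive kernels, we have determined the optimal exponent of non-adaptive sensing with incremental commands under memoryless and blind attacks. Accumulation alone restricts a memoryless adversary. Combined with secret commands in a non-abelian group, it also restricts an adversary with memory. Against an adversary that sees past observations, we have determined when the exponent is positive, and we have found its value when uniform targets maximize $\Gamma(Q,\mathcal F_3)$. Its value in general remains open, because non-uniform targets can reveal the offset through the observations.

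## Appendix A
## Proof of Lemma 7

Let $K_t$ be generated by $\{g^{-1}h:g,h\in\mathcal D_t\}$. This set is closed under conjugation, so $K_t$ is normal, and so is $K=K_2\cdots K_m$. For $g\in\mathcal D_t$, we have $\mathcal D_t\subseteq gK$. In particular, all conjugates of $g$ lie in $gK$, which means that $g\in Z_K$. This proves (a).

For (b), note that $\nu_t$ is a convex combination, with positive weights, of the translates of $\nu_{t-1}$ by the elements of $\mathcal D_t$. All these translates have norm $\|\nu_{t-1}\|$. By strict convexity of the squared norm, $\|\nu_t\|\leqslant\|\nu_{t-1}\|$, with equality only if the translates coincide.

Suppose that equality holds at every step. Then every $\nu_t$ is a translate of $\nu_1$. For left convolution, $\nu_{t-1}$ is invariant under left multiplication by $g^{-1}h$ for all $g,h\in\mathcal D_t$. For right convolution, it is invariant under right multiplication by the elements $hg^{-1}=g^{-1}(ghg^{-1})$, which form the same set. In both cases, $\nu_{t-1}$ is $K_t$-flat. Translations permute the cosets of a normal subgroup, so $\nu_1$ is $K_t$-flat for every $t$. It is therefore $K$-flat. ∎

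## Appendix B
## Proof of Corollaries 4–6

*Corollary 4.* If $P^{\theta'}=P^\theta\circ\nu$ with $\nu\in\mathcal F_i$, then $E(Q,\mathcal F_i)=0$ for every $Q$. If there is no such relation, compactness gives $E(U_G,\mathcal F_i)>0$, and $C(U_G)>0$ because the kernels are distinct. The claim follows from Theorems 2 and 3. ∎

*Corollary 5.* We have
$$(P^\theta\circ\nu)(y|b)=(1-\epsilon_\theta)\nu(b^{-1}y)+\epsilon_\theta/|G|.$$
Hence $\Gamma(Q,\mathcal F)$ does not depend on $Q$, and $\gamma_3^*=\gamma_4^*$.

The relation $P^0=P^1\circ\nu$ is impossible, since all entries on the right are at least $\epsilon_1/|G|$. The relation $P^1=P^0\circ\nu$ has the unique solution
$$\nu=r\delta_{\mathrm{id}}+(1-r)U_G,\qquad r=\frac{1-\epsilon_1}{1-\epsilon_0}\in(0,1),$$
so $\gamma^*=0$. This $\nu$ has full support and a unique maximum, so it is $K$-flat only for $K=\{\mathrm{id}\}$. It does not belong to $\mathcal F_2$, and it belongs to $\mathcal F_3$ exactly when the center is all of $G$. Corollary 4 completes the proof. ∎

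*Corollary 6.* We first recall why distinct points have distinct stabilizers. Let $G_\omega$ be the stabilizer of $\omega$, and suppose that $G_{g\omega}=G_\omega$ with $g\notin G_\omega$. Then $g$ normalizes $G_\omega$, so $G_\omega$ is normal by maximality. It then fixes every point and is trivial. A group whose trivial subgroup is maximal is cyclic, contrary to our assumption. It also follows that the center is trivial, since a central $z$ satisfies $G_{z\omega}=G_\omega$ for all $\omega$.

Condition (3) says that $P^{\theta'}=P^\theta\circ U_G$, so it forces $\gamma_i^*=0$. Conversely, suppose that $\gamma_i^*=0$. By Corollary 4, $P^{\theta'}=P^\theta\circ\nu$ for some $\theta\neq\theta'$ and some $K$-flat $\nu$ supported in one coset of $Z_K$.

If $K$ is nontrivial, it is not contained in a stabilizer, since it would then fix every point. Maximality gives $KG_\omega=G$, so $K$ is transitive. Hence $s\omega_0$ is uniform on $\Omega$ when $s\sim\nu$, and (3) holds.

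If $K$ is trivial, so is $Z_K$, and $\nu=\delta_s$ for some $s$. With $\omega_1=s\omega_0$, we obtain
$$p^{\theta'}(\cdot|b\omega_0)=p^\theta(\cdot|b\omega_1)\quad\text{for all }b\in G.$$
The kernels are distinct, so $\omega_1\neq\omega_0$. As a function of $b$, the common value is invariant under right multiplication by $G_{\omega_0}$ and by $G_{\omega_1}$. These distinct maximal subgroups generate $G$, so the function is constant. Then $P^\theta=P^{\theta'}$, a contradiction. ∎
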